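# Entry-Proof Candidate Fields in Multi-Issue Elections

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a spatial election with several issues, a newcomer who chooses her position last can usually beat any single opponent. We ask how many candidates must already be standing for this advantage to disappear. A field of candidates is *$h$-entry-proof* if no $h$ newcomers can position themselves so that one of them gets more plurality votes than every existing candidate. Voters break ties in favour of existing candidates, in ballot order. We prove that under every norm on $\mathbb{R}^d$, every electorate has such a field of $2^{O(d)}h$ candidates, whatever the number of voters. For $h\ge 24\cdot 3^d$ we prove a lower bound of $2^{\Omega(d)}h$ under the $\ell^\infty$-norm. Even a single newcomer can force $\Omega(d^{1/3})$ candidates under every $\ell^p$-norm with $1<p<\infty$. In contrast, $O(h/\varepsilon^3)$ candidates limit the newcomers' lead to a factor $1+\varepsilon$, in every dimension and in every finite election with arbitrary preferences.

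## 1 Introduction

Entering an election last is an advantage. A newcomer sees where her opponents stand and can tailor her platform to the voters they serve poorly. Cleveland, de Keijzer and Polukarov [4] study how she should do so when voters and candidates are points of $\mathbb{R}^d$ and each voter supports the nearest candidate. They distinguish two objectives, the newcomer's *vote count* and her *rank*, and show that these can call for different positions. They also observe that against one opponent she can almost always come first.

We ask whether this remains true against more opponents. *Does every electorate admit a small field of candidates against which no newcomer can finish first?* One may think of an established party that decides how many candidates to run, and where, and that only cares that one of them tops the poll.

Additional candidates have two opposite effects. They leave less room for the newcomer, but they also split the established vote. A well-chosen field of $m$ candidates holds a newcomer to $O(n/m)$ of the $n$ votes [10], while its average member has only $n/m$ votes. Bounds on the vote count therefore do not settle the question of rank.

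### Our Contributions

Let $f(d,h)$ be the least $m$ such that every electorate, under every norm on $\mathbb{R}^d$, has an $h$-entry-proof field of at most $m$ candidates. Section 3 gives the tie-breaking conventions.

- **The dimension matters (Section 4.1).** Under every $\ell^p$-norm with $1<p<\infty$, stopping one newcomer can require more than $d^{1/3}/2$ candidates.
- **The number of voters does not (Section 4.2).** We prove $f(d,h)=O(245^d h)$. More generally, if the voters occupy at least $k$ locations, then $O(245^d(k+h))$ candidates keep all $h$ newcomers strictly behind $k$ members of the field.
- **Exponential growth is necessary (Section 5.1).** For $d\ge2$ and $h\ge24\cdot3^d$, the $\ell^\infty$-norm can require more than $2^{\lfloor d/2\rfloor}h/(10d)$ candidates. In this range, therefore, $f(d,h)=2^{\Theta(d)}h$.
- **Approximation removes the dimension (Section 5.2).** In every spatial or finite election, $O(h/\varepsilon^3)$ candidates limit the newcomers' lead to a factor $1+\varepsilon$.

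## 2 Related work

Plott [14] showed that, with several issues, a single unbeatable position exists only under a strong symmetry condition. The classical work on entry against several candidates is one-dimensional. Palfrey [13] studied two parties that anticipate a third. Greenberg and Shepsle [7] asked for $k$ positions on a line such that no entrant finishes in the top $k$, and showed that they need not exist. Greenberg and Weber [8] showed that on a line, given a quota, there is a field whose members all reach the quota while no entrant can. These two papers are the closest to ours. We show that if the field may also contain losing candidates, then $O(k)$ positions achieve the aim of [7] in every fixed dimension. Our proof uses a quota, as in [8].

Another line of work compares the newcomer with the *combined* vote of the field. Elkind, Lang and Saffidine [6] introduced Condorcet winning sets. Jiang, Munagala and Wang [10] proved a result implying that these have constant size, and Charikar et al. [3] showed that six candidates suffice. Metric versions are studied in [5, 11]. The discrete Voronoi game has the same objective: see [1, 2] for one challenger in the plane and [12] for several challengers on a line. By [10], $O(h)$ candidates hold a joint majority against $h$ newcomers in every dimension. Our lower bounds show that the rank objective behaves differently. We know of no earlier bound for it that is independent of the number of voters, even in the Euclidean plane.

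We borrow two tools. One is the theorem of [10], stated as Lemma 1. The other is the device of taking a smallest ball with a prescribed number of points and covering an enlargement of it. This is used by Har-Peled [9] for separators and by Banik et al. [1] for Voronoi games.

## 3 Preliminaries

**High-level intuition.** Our fields consist of a few strong candidates and many weak ones. Some weak candidates form walls that split the issue space into chambers. The others keep every newcomer below a quota. In each chamber we leave a gap just wide enough for a strong candidate to reach the quota. A newcomer can harm the strong candidate of one chamber, but then loses to those of the other chambers.

We write $[n]=\{1,\dots,n\}$, and $B(c,\rho)$ for the closed ball with centre $c$ and radius $\rho$ in the given norm.

**Definition 3.1.** An *electorate* is a list of points $x_1,\dots,x_n\in\mathbb{R}^d$. A *field* is a non-empty finite list $T$ of points, called *incumbents*. Put $r_i(T)=\min_{t\in T}\|x_i-t\|$ and

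$$V_T(y)=\{i:\|x_i-y\|<r_i(T)\},\qquad \overline V_T(y)=\{i:\|x_i-y\|\le r_i(T)\},\qquad b(T)=\max_y|V_T(y)|.$$

Thus $b(T)$ is the optimum of the vote-count problem of [4].

Each voter supports a nearest incumbent, the first one listed if there are several. The supporters of an incumbent form its *cell*. When newcomers enter at $y_1,\dots,y_h$, each voter in $\bigcup_jV_T(y_j)$ switches to a nearest newcomer, and all other voters stay.

**Definition 3.2.** A field is *$h$-entry-proof* if, wherever at most $h$ newcomers enter, some incumbent receives at least as many votes as each newcomer.

Unlike [4], we allow real coordinates, and we allow an incumbent to share a voter's location. The rank function of [4] credits a tied voter to all her nearest incumbents. This only helps the field, so our upper bounds also hold under that convention. Our lower bounds hold however each voter picks one of her nearest incumbents.

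**Example 1.** Place three voters at the corners of a triangle in the Euclidean plane. A single incumbent lies off the line through some two of them, and a newcomer at its projection onto that line wins. For $d=1$, in contrast, put incumbents on the $\lceil n/3\rceil$-th voters from the left and from the right. A newcomer then gets at most $n/3$ votes, so this field is $1$-entry-proof.

A *finite election* consists of a finite set of positions and $n$ voters, each with an arbitrary weak order on them. The definitions above carry over, with $V_T(y)$ the set of voters who strictly prefer $y$ to every member of $T$.

**Lemma 1** ([10]). *Consider a finite election, or an electorate in $\mathbb{R}^d$ under any norm. For every set $X$ of voters and every integer $m\ge1$, there is a field $Q$ with $|Q|\le m$ and $|V_Q(y)\cap X|\le32|X|/m$ for all $y$.*

For finite elections this is the existence of $32$-approximately stable committees, where voters compare committees by their favourite members. Appendix A gives the routine passage to $\mathbb{R}^d$.

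## 4 Defending against a single newcomer ($h=1$)

### 4.1 Impossibility in unbounded dimension

**Road-map.** We put the voters at the vertices of a simplex. The newcomer copies an incumbent and permutes coordinates, which exchanges some of its supporters for supporters of its rivals. She then gives up at most one voter to become strictly better for the rest.

**Theorem 1.** *Let $1<p<\infty$ and $d\ge8m^3$. Let the voters be the unit vectors $e_1,\dots,e_d$ under the $\ell^p$-norm. Against any field of at most $m$ incumbents, some newcomer receives more than $1+1/(12m^2)$ times the votes of each incumbent.*

*Proof.* Write $r_i=r_i(T)$, and let $a\ge d/m\ge8m^2$ be the size of a largest cell. Put $g=\lfloor a/(4m^2)\rfloor\ge2$ and $q=gm^2$. Note that $a-mg\ge3q$. For a cell $C$ with at least $q$ voters, let $\rho(C)$ be the $q$-th smallest of the numbers $r_i$, $i\in C$.

Start at a largest cell $C$. While some cell $C'$ has $|C'|>|C|-g$ and $\rho(C')<\rho(C)$, move to $C'$. No cell is visited twice, so there are at most $m-1$ moves. Hence all cells compared have more than $a-mg$ voters, and their $\rho$-values are defined. We stop at a cell $C$ with $|C|\ge a-(m-1)g$. Let $t$ be its incumbent.

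Call another cell $C'$ a *rival* if $|C'|>|C|-g$. A rival has more than $3q$ voters and satisfies $\rho(C')\ge\rho(C)$. We can therefore pick from each rival $mg+1$ voters with $r_i\ge\rho(C)$. At most $(m-1)(mg+1)\le q$ voters are picked in total. Pair them with distinct voters of $C$ that have $r_i\le\rho(C)$, and obtain $t'$ from $t$ by swapping the two coordinates of each pair.

Let $S$ consist of the picked voters and the unpaired voters of $C$. Then $|S|=|C|$, and by symmetry $\|e_i-t'\|_p\le r_i$ for all $i\in S$.

If $t'$ has a non-zero coordinate $j$, let $y$ be $t'$ with that coordinate set to zero. This is strictly closer than $t'$ to every $e_i$ with $i\ne j$. If $t'=0$, let $y=(\eta,\dots,\eta)$ for small $\eta>0$. This is strictly closer to every voter, since $(1-\eta)^p+(d-1)\eta^p<1$. In both cases $y$ wins all but at most one voter of $S$.

The newcomer thus has at least $|C|-1$ votes. Each rival keeps at most $a-mg\le|C|-g$ votes, and $t$ keeps at most $q+1\le|C|-g$. The remaining cells had at most $|C|-g$ voters to begin with. Finally, $a<4m^2(g+1)\le12m^2(g-1)$, so

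$$\frac{|C|-1}{|C|-g}\ge1+\frac{g-1}{a}>1+\frac1{12m^2}.\qquad\square$$

### 4.2 Entry-proof fields in bounded dimension

Our construction handles several newcomers at no extra effort, so we state it in general.

**Theorem 2.** *Let $k,h\ge1$, and consider any norm on $\mathbb{R}^d$. Every electorate with at least $k$ distinct voter locations has a field of at most $513\cdot245^d(k+h)$ incumbents with the following property. Wherever at most $h$ newcomers enter, there are $k$ incumbents who each receive strictly more votes than every newcomer.*

For $k=1$ the field is $h$-entry-proof. For $k=2$ no newcomer reaches the second round of a runoff. In general, no newcomer is elected when the top $k$ candidates win seats.

For a field $W$, put $K_i=B(x_i,r_i(W))$. The *conflict graph* $G(W)$ has the voters as vertices, and joins $i$ and $i'$ when $K_i\cap K_{i'}\ne\varnothing$.

**Observation 1.** *If $D\supseteq W$, then $r_i(D)$ depends only on $D\cap K_i$. Moreover, $\overline V_D(y)$ is contained in $\{i:y\in K_i\}$, which is a clique of $G(W)$.*

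The first lemma builds a wall.

**Lemma 2.** *Let $\rho>0$, and suppose that every point of $B(c,2\rho)$ is within $\rho/12$ of $W$. Then a voter in $B(c,\rho)$ and a voter outside $B(c,2\rho)$ are at distance at least $6$ in $G(W)$.*

*Proof.* Let $\varphi(y)=\min\{\|y-c\|,2\rho\}$. We claim that $|\varphi(y)-\varphi(x_i)|\le\rho/12$ for all $y\in K_i$. If $x_i\in B(c,2\rho)$, this holds because $r_i(W)\le\rho/12$. Otherwise $r_i(W)\le\|x_i-c\|-2\rho+\rho/12$, so $\|y-c\|\ge2\rho-\rho/12$, and the claim holds again.

Hence $\varphi$ differs by at most $\rho/6$ on adjacent voters. It differs by at least $\rho$ on the two given voters. $\square$

The second lemma tunes the chambers. We slide some weak candidates continuously, and stop at a moment when an incumbent can still reach the quota but a newcomer cannot.

**Lemma 3.** *Let $W$ and $Q$ be fields, and let $a$ be an integer with $b(Q)<a$. Let $A_1,\dots,A_q$ be sets of at least $a$ voters each, pairwise at distance at least $6$ in $G(W)$. Suppose that $A_j\subseteq\overline V_W(z_j)$ for some $z_j\in W$. Then there is a field $T\supseteq W$ with $|T|\le q+|W|+|Q|$ such that*

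1. *$b(T)<a$;*
2. *the first $q$ cells of $T$ have at least $a$ voters each;*
3. *every set $V_T(y)$ meets at most one of these $q$ cells.*

*Proof.* The sets $F_j=\bigcup_{i\in A_j}K_i$ are pairwise disjoint, and $F_j$ is star-shaped about $z_j$. For $\theta\in[0,1]^q$, define a field $D(\theta)$ as follows. It contains $W$, the points of $Q$ outside $\bigcup_jF_j$, and the point $z_j+\theta_j(z-z_j)$ for each $j$ and each $z\in Q\cap F_j$. The points moved by $\theta_j$ stay in $F_j$. Also $D(1,\dots,1)\supseteq Q$.

Let $N_j$ be the set of voters within distance $1$ of $A_j$ in $G(W)$, and let $Y_j=\bigcup_{i\in N_j}K_i$. By Observation 1, $r_i(D(\theta))$ can depend on $\theta_j$ only if $i\in N_j$. This has two consequences.

- If $y\notin\bigcup_jY_j$, then $V_{D(\theta)}(y)$ does not depend on $\theta$. It therefore has fewer than $a$ voters.
- If $y\in Y_j$, then every voter $i$ with $y\in K_i$ is within distance $2$ of $A_j$, and so lies in no other $N_{j'}$. Hence $V_{D(\theta)}(y)$ and $\overline V_{D(\theta)}(y)$ depend on $\theta_j$ alone.

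For each $j$ we may therefore define two subsets of $[0,1]$:

$$I_j=\{\theta_j:\ |\overline V_{D(\theta)}(y)|\ge a\text{ for some }y\in Y_j\},\qquad J_j=\{\theta_j:\ |V_{D(\theta)}(y)|<a\text{ for all }y\in Y_j\}.$$

The radii $r_i(D(\theta))$ are continuous in $\theta$. The set $I_j$ is closed because $Y_j$ is compact. The set $J_j$ is closed because strict inequalities survive small changes of $\theta_j$. Together they cover $[0,1]$, since $V\subseteq\overline V$. We have $1\in J_j$ because $b(Q)<a$. We have $0\in I_j$ because at $\theta_j=0$ all candidates in $F_j$ belong to $W$, so that $A_j\subseteq\overline V_{D(\theta)}(z_j)$. As $[0,1]$ is connected, we can choose $\theta_j\in I_j\cap J_j$.

Let $D=D(\theta)$ for these choices. Then $b(D)<a$, and there are points $t_j\in Y_j$ with $|\overline V_D(t_j)|\ge a$. Let $T$ list $t_1,\dots,t_q$ first and then $D$. Property 1 follows from $b(T)\le b(D)$.

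The set $\overline V_D(t_j)$ lies within distance $2$ of $A_j$, so these $q$ sets are pairwise at distance at least $2$. In particular they are disjoint, and $\overline V_D(t_j)$ is exactly the cell of $t_j$. This gives property 2. Property 3 holds because $V_T(y)$ is a clique. $\square$

We also use the standard volume bound. A maximal subset of $B(c,2\rho)$ with pairwise distances at least $\delta$ has at most $(1+4\rho/\delta)^d$ points, and every point of the ball is at distance less than $\delta$ from it.

*Proof of Theorem 2.* Put $q=k+h$, $M=2\cdot5^dq$ and $N=49^d$. If there are fewer than $M$ distinct voter locations, put an incumbent on each. Newcomers then get no votes, and we are done. Assume from now on that there are at least $M$ locations.

*Step 1: crowded locations.* Let $n_s$ be the number of voters left if we keep at most $s$ at each location. Let $s\ge1$ be the largest integer with $n_s\ge Ms$. Then

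$$Ms\le n_s\le n_{s+1}<M(s+1)\le2Ms.$$

In particular, fewer than $M$ locations have more than $s$ voters. We will put an incumbent on each of these *crowded* locations, so their voters never support a newcomer. We may therefore discard all but $s$ voters at each of them, and work with the $n_s$ voters that are left.

*Step 2: groups.* For $j=1,\dots,2q$, take a smallest ball $B(c_j,\rho_j)$ that contains at least $s$ unmarked voters. If $\rho_j=0$, replace it by a positive radius so small that $B(c_j,2\rho_j)$ contains no other voter location. Let $S_j$ be the set of unmarked voters in $B(c_j,\rho_j)$. Then mark all voters in $B(c_j,2\rho_j)$.

Each round marks at most $5^ds$ new voters. If the radius was zero, this follows from Step 1. Otherwise $B(c_j,2\rho_j)$ is covered by $5^d$ open balls of radius $\rho_j$, and by minimality each holds fewer than $s$ unmarked voters. Since $n_s\ge2q\cdot5^ds$, all $2q$ rounds can be carried out.

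*Step 3: walls.* For each $j$, take at most $N$ points such that all of $B(c_j,2\rho_j)$ is within $\rho_j/12$ of them. Let $W$ consist of these points and the crowded locations. Then $|W|\le2qN+M\le4qN$. For $j<j'$ the group $S_{j'}$ lies outside $B(c_j,2\rho_j)$. By Lemma 2, the groups are pairwise at distance at least $6$ in $G(W)$.

Say that $z\in W$ *serves* $S_j$ if $\overline V_W(z)$ meets $S_j$. As $\overline V_W(z)$ is a clique, $z$ serves at most one group. Hence at least $q$ of the $2q$ groups are served by at most $4N$ points each. Put $a=\lceil s/(4N)\rceil$. Each of these $q$ groups contains a set $A_j$ of at least $a$ voters with a common nearest point $z_j\in W$.

*Step 4: tuning.* Lemma 1 gives a field $Q$ with $|Q|\le256MN$ and

$$b(Q)\le\frac{32n_s}{256MN}<\frac s{4N}\le a.$$

Lemma 3 now yields a field of size at most $q+4qN+256MN\le513\cdot245^dq$. Every newcomer gets fewer than $a$ votes. The newcomers together take voters from at most $h$ of the first $q$ cells. The other $k$ of these cells keep at least $a$ voters each. $\square$

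The ballot order is used only to give $t_j$ the voters who are tied between $t_j$ and a weak candidate. Under a strictly convex norm, an arbitrarily small change of the electorate has the same effect. Delete repeated incumbents and move each tied voter slightly towards her own incumbent. The tie disappears, and the set of positions that can win her vote only shrinks.

## 5 Defending against many newcomers ($h>1$)

### 5.1 An exponential lower bound

Theorem 2 spends exponentially many incumbents per newcomer. We now show that this cannot be avoided.

**Theorem 3.** *Let $d\ge2$ and $h\ge24\cdot3^d$. Under the $\ell^\infty$-norm on $\mathbb{R}^d$, some electorate has no $h$-entry-proof field with at most $2^{\lfloor d/2\rfloor}h/(10d)$ incumbents.*

**Road-map.** We spread the voters over many scales, so that any cell can be taken over almost entirely from the next scale up. One newcomer, the *leader*, does this to the largest cell. The others, the *spoilers*, take a few votes from each cell of nearly the same size. The count works because a spoiler can hurt exponentially many cells at once.

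*Proof.* Let $w=\lfloor d/2\rfloor$, $P=\binom dw$ and $m=\lfloor2^wh/(10d)\rfloor$. Let $U$ be the set of vectors in $\{-1,0,1\}^d$ with exactly $w$ non-zero entries, so that $|U|=2^wP\le3^d$. A vector $u\in U$ *agrees* with $\sigma\in\{-1,1\}^d$ if $u_j=\sigma_j$ whenever $u_j\ne0$. Exactly $P$ vectors agree with each $\sigma$.

For each *layer* $s\in[H]$ and each $u\in U$, place a voter $(s,u)$ at $2^su$. Choose $H$ so large that $n=H2^wP\ge12P^2(m+2^d)$.

Define the *gain* of this voter from a position $y$ as $g_{s,u}(y)=2^s-\|2^su-y\|$, and put $\gamma_u(y)=\min\{u_jy_j:u_j\ne0\}$. The following facts are immediate from the definition of the norm.

- **(a)** $g_{s,u}(y)\le\gamma_u(y)\le\|y\|$, and $g_{s,u}(y)=\gamma_u(y)$ if $\|y\|\le2^{s-1}$.
- **(b)** If $g_{s,u}(y)>0$, then $\|y\|<2^{s+1}$.
- **(c)** For an integer $\mu\ge0$, the position $2^\mu\sigma$ gives gain $2^\mu$ if $s>\mu$ and $u$ agrees with $\sigma$. Otherwise it gives gain at most $0$.

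Fix a field of at most $m$ incumbents. We first place $2^d$ newcomers at the points of $\{-1,1\}^d$. Let $T$ consist of the incumbents and these newcomers, with the cells that result. Every voter now has gain at least $1$. Let $a$ be the size of a largest cell, so that $a\ge n/|T|\ge12P^2$. We may assume $b(T)\le a$, since otherwise one more newcomer wins.

*Step 1: the shape of a cell.* Let $t\in T$ have a non-empty cell $C$. Define its *level* $\lambda\ge1$ by $2^{\lambda-1}\le\|t\|<2^\lambda$. Let $\sigma_t$ be its sign vector, with zeros read as $+1$.

Consider a voter $(s,u)\in C$. By (a), her gain is less than $2^\lambda$, and $u$ agrees with $\sigma_t$. By (b), $s\ge\lambda-1$. Hence all but at most $2P$ voters of $C$ lie in layers above $\lambda$. We call these the *upper* voters of $C$. By (c), a newcomer at $2^\lambda\sigma_t$ wins all of them. By (a), so does a *clone* of $t$, meaning a newcomer at $(1+\eta)t$ for small $\eta>0$.

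Let $(s,u)$ be an upper voter and let $\lambda<s'\le s-2$. By (b), the candidate $t'$ supported by $(s',u)$ has $\|t'\|<2^{s-1}$. By (a),

$$g_{s',u}(t')\le\gamma_u(t')=g_{s,u}(t')\le g_{s,u}(t)<2^\lambda.$$

So $2^\lambda\sigma_t$ also wins all these voters $(s',u)$, and has at least $s-\lambda-1$ votes. As $b(T)\le a$, we conclude that

$$C\text{ lies in the layers }\lambda-1,\dots,\lambda+a+1.\tag{1}$$

*Step 2: many positions hurt each large cell.* Call a cell *large* if it has at least $a-2P$ voters. Let $C$ be a large cell, with candidate $t$ and level $\lambda$. For $\mu\ge\lambda$, let $E_\mu$ be the set of $u$ such that $C$ contains more than $2P$ voters $(s,u)$ with $s>\mu$. Say that $2^\mu\sigma$ *hits* $C$ if $\mu\ge\lambda$ and some $u\in E_\mu$ agrees with $\sigma$. By (c), a newcomer at such a position leaves $t$ with fewer than $a-2P$ votes. A hit requires $\mu<H$, and by (1) it requires $\mu\le\lambda+a$.

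If $C$ has $c_u$ upper voters in direction $u$, then $u\in E_\mu$ for at least $c_u-2P$ values of $\mu$. Summing over the $P$ directions that agree with $\sigma_t$ gives

$$\sum_{\mu\ge\lambda}|E_\mu|\ge(a-4P)-2P^2\ge a/2.$$

A uniformly random $\sigma$ coincides with $\sigma_t$ in at least $w$ coordinates with probability at least $1/2$. Given this, a random $w$-subset of those coordinates is a uniform $w$-subset of $[d]$. Hence $\sigma$ agrees with a member of $E_\mu$ with probability at least $|E_\mu|/(2P)$. It follows that at least $2^da/(4P)$ positions hit $C$.

*Step 3: the spoilers.* Select each position $2^\mu\sigma$ with $0\le\mu<H$ independently, with probability $4Pd/(2^da)\le1$. The expected number selected is $4PdH/a\le4d\,2^{-w}|T|$. By Step 2, a given large cell is missed with probability at most $e^{-d}\le2^{-w}$. So for some outcome, the selected positions and the missed large cells number at most $5d\,2^{-w}|T|$ in total. Put a spoiler on each selected position, and add a clone for each missed large cell.

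*Step 4: the leader.* Let $C^*$ be a largest cell, with candidate $t^*$ and level $\lambda^*$. Put the leader at $2^{\lambda^*}\sigma_{t^*}$. Withdraw every spoiler $2^\mu\sigma$ with $\lambda^*\le\mu\le\lambda^*+a$, and add a clone for each large cell that such a spoiler hit.

These cells have levels between $\lambda^*-a$ and $\lambda^*+a$. By (1), they lie in $3a+3$ consecutive layers. They are disjoint, so there are at most $(3a+3)|U|/(a-2P)\le8\cdot3^d$ of them.

The upper voters of $C^*$ get gain $2^{\lambda^*}$ from the leader. They get strictly less from every member of $T$, and hence from every clone when $\eta$ is small. They also get strictly less from every remaining spoiler, by (c) and (1). The leader therefore receives at least $a-2P$ votes. Every member of $T$ receives fewer: either its cell was not large, or the cell is hit, or a clone leaves it at most $2P$ votes.

Since $|T|\le m+2^d$, the number of newcomers is at most

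$$5d\,2^{-w}m+\bigl(5d\,2^{d-w}+2^d+1+8\cdot3^d\bigr)\le h/2+12\cdot3^d\le h.$$

Here we used $5d\,2^{\lceil d/2\rceil}\le3\cdot3^d$ for $d\ge2$. $\square$

**Corollary 1.** *For $d\ge2$ and $h\ge24\cdot3^d$,*

$$\frac{2^{\lfloor d/2\rfloor}}{10d}\,h<f(d,h)\le513\cdot245^d(h+1).$$

The lower bound also holds for some of the smooth norms studied in [4]. The proof is in Appendix B.

**Proposition 1.** *For $d$ and $h$ as above, there is a $p_0=p_0(d,h)$ such that Theorem 3 holds under the $\ell^p$-norm for all $p\ge p_0$.*

### 5.2 Approximately entry-proof fields

The leader in Theorem 3 wins narrowly. If the incumbents only want to rule out a clear defeat, the geometry stops mattering. Either there are many almost disjoint, almost optimal entry positions, which the field can occupy, or the best entry value can be lowered cheaply.

**Theorem 4.** *Let $q\ge3$ and $h\ge1$ be integers. Consider a finite election, or an electorate in any $\mathbb{R}^d$ under any norm. There is a field $T$ with $|T|\le928q^3h$ and $b(T)\le n/(q^3h)$ such that, wherever at most $h$ newcomers enter, some incumbent receives at least $1-2/q$ times the votes of each newcomer.*

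*Proof.* By Lemma 1, start with a field $T$ of size at most $32q^3h$ with $b(T)\le n/(q^3h)$. We run at most $14q$ rounds, each of which only adds candidates.

In a round, let $b=b(T)$ and $X=\varnothing$. Repeatedly choose a position $y$ with $|V_T(y)\setminus X|\ge(1-1/q)b$, and add $V_T(y)$ to $X$. Stop when $qh$ positions have been chosen or no such position exists.

If $qh$ positions were chosen, add them to $T$ and finish. We have $|X|\ge(q-1)hb$, and every voter in $X$ supports one of the added candidates. Each newcomer takes at most $b$ votes. So some added candidate keeps at least $(q-2)hb/(qh)=(1-2/q)b$ votes, as required.

Otherwise $|X|\le qhb$, and every position wins fewer than $(1-1/q)b$ voters outside $X$. By Lemma 1, we can add at most $64q^2h$ candidates so that no position wins more than $b/(2q)$ voters inside $X$. The new field has $b(T)\le(1-1/(2q))b$, and we start the next round.

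If all $14q$ rounds end in the second way, then $|T|\le928q^3h$ and

$$b(T)\le\frac{e^{-7}n}{q^3h}\le\frac n{|T|+h}.$$

The incumbents keep at least $n-h\,b(T)\ge|T|\,b(T)$ votes in total, so $T$ is $h$-entry-proof. $\square$

If $q^4h>2n$, then a newcomer's lead is at most $2b(T)/q<1$. Vote counts are integers, so she has no lead at all.

**Corollary 2.** *Every spatial or finite election with $n$ voters has an $h$-entry-proof field of size $O(h+h^{1/4}n^{3/4})$.*

For $h=1$, Theorem 1 shows that polynomial growth is necessary in both results. Limiting the lead to a factor $1+\varepsilon$ can take $\Omega(\varepsilon^{-1/2})$ incumbents, and removing it can take $\Omega(n^{1/3})$.

## 6 Discussion

With a bounded number of issues, a bounded field cancels the advantage of entering last. For the worst norm and sufficiently many newcomers, the cost is $2^{\Theta(d)}$ incumbents per newcomer.

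We have not determined the growth rate for a single newcomer, or for a fixed smooth norm. For one newcomer under the Euclidean norm, our bounds are $\Omega(d^{1/3})$ and $2^{O(d)}$. Theorem 3 exploits the corners of the cube, so the Euclidean answer may well be polynomial. The optimal exponents of $\varepsilon$ and $n$ in Section 5.2 are also open, as is the exact number of incumbents needed in the plane. Finally, Theorem 2 is an existence result that uses real coordinates and the ballot order. It would be interesting to compute such fields efficiently, with rational coordinates and without ties.

## A Proof of Lemma 1 for $\mathbb{R}^d$

Let $\Delta$ be the diameter of the electorate and let $Z=B(x_1,2\Delta+1)$. Every voter prefers $x_1$ to every point outside $Z$, so it suffices to consider $y\in Z$.

Apply the finite case to a finite $(1/j)$-dense subset $Z_j\subseteq Z$. This gives a field $Q_j$, which we pad to length $m$ by repetitions. Pass to a subsequence along which $Q_j$ converges to a field $Q$. Given $y\in Z$, choose $y_j\in Z_j$ with $y_j\to y$. The inequalities defining $V_Q(y)$ are strict, so $V_Q(y)\subseteq V_{Q_j}(y_j)$ for large $j$. The bound follows. $\square$

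## B Proof of Proposition 1

Take the electorate and the bound $m$ from Theorem 3. Suppose that for a sequence $p_j\to\infty$ there are $h$-entry-proof fields $T_j$ of size at most $m$ under the $\ell^{p_j}$-norms. Delete the incumbents with empty cells, which changes no vote count. The remaining incumbents lie in a bounded set. Indeed, if one voter were very far from her incumbent, then all voters would be far from all incumbents, and a newcomer at the origin would win every vote.

Pass to a subsequence on which the size of $T_j$ and the assignment of voters to incumbents are constant, and on which $T_j$ converges to a field $T$. Under the $\ell^\infty$-norm, this assignment sends each voter to a nearest member of $T$.

The proof of Theorem 3 applies to any such assignment, and gives at most $h$ newcomers, one of whom beats every incumbent. Her victory follows from finitely many strict inequalities. The voters counted for her strictly prefer her to every other candidate, and the voters counted as lost by an incumbent strictly prefer some newcomer to it. These inequalities also hold for $T_j$ under the $\ell^{p_j}$-norm when $j$ is large, which is a contradiction. $\square$
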